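\documentclass[11pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\RECTM{\mathrm{RECTM}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\N{\mathcal{N}}
\def\eps{\varepsilon}
\def\dto{\overset{d}{\longrightarrow}}
\def\pto{\overset{\P}{\longrightarrow}}
\allowdisplaybreaks[4]

\begin{document}
\title{A short proof of the limit theorems for\\ expectile-based conditional tail moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~For a heavy-tailed risk observed with covariates, Xiong and Peng (2023)
obtained the joint asymptotic normality of kernel estimators of a high expectile and of the
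tail index, and deduced that of an estimator of the expectile-based conditional tail moment.
Their proof quotes a central limit theorem for kernel expectiles and two second-order
expansions. We give a short direct proof, under weaker assumptions, which quotes none of these.
It reads off the sign of the estimating equation at the points predicted by an exact Pareto
tail, so that the bias and the covariance are the first two moments of one sum of independent
vectors. The limit law of the extrapolated estimator also follows. It needs an extra condition
when the second-order parameter is zero, as an example shows.

{\bf Keywords.}~~Expectiles; Conditional tail moment; Estimating equation; Kernel estimation;
Second order regular variation

{\bf AMS Subject Classification.}~~Primary 60G70; Secondary 62G32.
\end{quote}

\section{Introduction}\label{sec1}
Let $Y$ be a real-valued loss and $X\in\R^p$ a covariate with density $g$. Write
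$\bar F(\cdot|x)$ for the survival function of $Y$ given $X=x$, assumed continuous, and put
$m^{(l)}(x)=\E[Y^l|X=x]$. For $s\in(0,1)$ and $y_+=\max(y,0)$, the function
\begin{equation}\label{phi}
  \varphi_s(y)=y_+-s|y|=(1-2s)y_++sy
\end{equation}
is continuous, strictly increasing and positively homogeneous. The conditional expectile
$e(1-s|x)$, in the sense of Newey and Powell (1987), is the unique root $t$ of
\begin{equation}\label{foc}
  \E[\varphi_s(Y-t)|X=x]=0.
\end{equation}
Xiong and Peng (2023) measured the risk beyond this threshold by the regression
expectile-based conditional tail moment
\[
  \RECTM_k(\alpha|x)=\E[Y^k|Y>e(\alpha|x),X=x],\qquad k\geq0,
\]
and estimated it at levels $\alpha_n\to1$ from independent copies $(Y_i,X_i)$, $1\leq i\leq n$,
of $(Y,X)$.

To describe their estimators, take a kernel $K$ and bandwidths $h_n\to0$, and set
$K_i=K((x-X_i)/h_n)$ and $\hat m_n=\sum_iK_iY_i/\sum_iK_i$. The starting point is the kernel
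expectile of Girard et al. (2022),
\begin{equation}\label{ehat}
  \hat e_n(\alpha|x)=\inf\{y\in\R:\hat{\bar G}_n(y|x)\leq1-\alpha\},\qquad
  \hat{\bar G}_n(y|x)=\frac{\sum_{i=1}^nK_i(Y_i-y)_+}{\sum_{i=1}^nK_i|Y_i-y|}.
\end{equation}
Fix $J\geq2$ and $1=\tau_1>\cdots>\tau_J>0$, and let
\[
  \eps_n=1-\alpha_n,\qquad c_J=\sum_{j=1}^J\log(1/\tau_j),\qquad
  b(u)=\frac{u}{c_J}\sum_{j=1}^J(\tau_j^u-1).
\]
The tail index estimator and its bias-reduced version are
\begin{equation}\label{ghat}
  \widehat\gamma_n(x)=\frac1{c_J}\sum_{j=1}^J
  \log\frac{\hat e_n(1-\tau_j\eps_n|x)}{\hat e_n(\alpha_n|x)},\qquad
  \widetilde\gamma_n(x)=\widehat\gamma_n(x)
  -\frac{\hat m_n\,b(\widehat\gamma_n(x))}{\hat e_n(\alpha_n|x)}.
\end{equation}
The tail moment is estimated at level $\alpha_n$, and extrapolated in the manner of
Weissman (1978) to a level $\beta_n$ with $d_n=(1-\alpha_n)/(1-\beta_n)\to\infty$, by
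\begin{equation}\label{rhat}
  \widetilde{\RECTM}_{k,n}(\alpha_n|x)=\frac{\hat e_n(\alpha_n|x)^k}{1-k\widetilde\gamma_n(x)},
  \qquad
  \widetilde{\RECTM}^W_{k,n}(\beta_n|x)
  =d_n^{\,k\widetilde\gamma_n(x)}\,\widetilde{\RECTM}_{k,n}(\alpha_n|x).
\end{equation}

Two methods are commonly used to prove that high sample expectiles are asymptotically normal.
Daouia et al. (2018) approximated the least squares criterion by a quadratic and applied a
theorem on minimizers of convex processes; see also Padoan and Stupfler (2020).
Girard et al. (2022), following Jones (1994), viewed the expectile as a quantile, so that one
finds the limit law of the ratio $\hat{\bar G}_n$ and then inverts it. Daouia et al. (2022)
adopted the second method as the simpler one, and Daouia et al. (2023) extended the kernel
theory to dependent data. Both methods centre each estimator at the true expectile of the same
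level, which leaves the bias of $\widehat\gamma_n(x)$ as a separate problem. Accordingly,
Xiong and Peng (2023) combined Theorem 1 of Girard et al. (2022) with the expansion of
expectiles in terms of quantiles from Daouia et al. (2020), and with a further expansion of
tail moments.

Our purpose is to replace this chain by one computation. We compare
$\hat e_n(1-\tau_j\eps_n|x)$ directly with the Pareto value $\tau_j^{-\gamma(x)}e(\alpha_n|x)$,
where $\gamma(x)$ is the tail index. Quantiles then never appear, nor do the true expectiles at
the other $J-1$ levels. The comparison is decided by the sign of a sum of independent
variables, so there is no ratio to linearize and no rate to establish for a density or
regression estimator. All the tail moments needed come from a single uniform estimate,
Lemma \ref{lem2}. Only textbook results are quoted: Lyapunov's central limit theorem and the
facts on regular variation stated at the start of Section \ref{sec4}.

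The individual tools have earlier sources. The sign argument for a monotone estimating equation
is classical (Huber, 1964), and the same monotonicity underlies the inversions in
Daouia et al. (2011) and Girard et al. (2022). Reading the tail probability at an expectile
from \eqref{foc} goes back to Bellini et al. (2014), with second-order versions in
Daouia et al. (2018, 2020). The modulus $\omega_{h_n}$ below is that of Girard et al. (2022).

We work at a fixed point $x$ under three assumptions.

\smallskip
\noindent\textbf{Assumption H1.} There are $\gamma(x)\in(0,1/2)$, $\rho(x)\leq0$ and a function
$A(\cdot|x)$, eventually of constant sign and tending to $0$ at infinity, such that for all $z>0$,
\[
  \lim_{t\to\infty}\frac1{A(1/\bar F(t|x)|x)}
  \left(\frac{\bar F(tz|x)}{\bar F(t|x)}-z^{-1/\gamma(x)}\right)
  =z^{-1/\gamma(x)}\,\frac{z^{\rho(x)/\gamma(x)}-1}{\rho(x)\gamma(x)}.
\]
For $\rho(x)=0$ the last fraction means $\gamma(x)^{-2}\log z$.

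\smallskip
\noindent\textbf{Assumption H2.} The functions $g$ and $m^{(1)}$ are continuous at $x$,
$g(x)>0$, and $m^{(2)}$ is bounded near $x$.

\smallskip
\noindent\textbf{Assumption H3.} The kernel $K$ is a bounded probability density which vanishes
outside the unit ball of a given norm on $\R^p$. Balls for this norm are written $B(x,h)$.

\smallskip
The theorems are stated in Section \ref{sec2}. Section \ref{sec3} gives an example on
extrapolation when $\rho(x)=0$, and Section \ref{sec4} contains the lemmas and the proofs.

\section{Main results}\label{sec2}
From now on we abbreviate $\gamma=\gamma(x)$, $m=m^{(1)}(x)$, and
\[
  e_n=e(\alpha_n|x),\qquad r_n=\sqrt{nh_n^p\eps_n},\qquad
  \sigma^2=\frac{\Vert K\Vert_2^2\,\gamma^2}{g(x)}.
\]
The variation of the tail across the kernel window is measured by
\[
  \omega_{h_n}(y|x)=\sup_{z\geq y,\ x'\in B(x,h_n)}\frac1{\log z}
  \left|\log\frac{\bar F(z|x')}{\bar F(z|x)}\right|.
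\]
Theorems are numbered as in Xiong and Peng (2023). The first is the main one.

\begin{theorem}\label{th1}
Let (H1)--(H3) hold, and let $\alpha_n\to1$, $h_n\to0$ and $r_n\to\infty$. Suppose that, for
some $\lambda\in\R$ and $\delta\in(0,1)$,
\begin{equation}\label{rates}
  r_n/e_n\to\lambda,\qquad r_nA(1/\eps_n|x)\to0,\qquad
  r_n\log(\eps_n)\,\omega_{h_n}((1-\delta)e_n|x)\to0.
\end{equation}
Then
\[
  r_n\left(\frac{\hat e_n(\alpha_n|x)}{e_n}-1,\ \widehat\gamma_n(x)-\gamma\right)^T
  \dto\N\big((0,\lambda m\,b(\gamma))^T,\ \sigma^2\Lambda\big),
\]
where the symmetric matrix $\Lambda$ is given by
\begin{align*}
  \Lambda_{1,1}&=\frac{2\gamma}{1-2\gamma},\qquad
  \Lambda_{1,2}=\frac{\sum_{j=2}^J\tau_j^{-\gamma}-J+1}{(1-2\gamma)c_J},\\
  c_J^2\Lambda_{2,2}&=\frac2{1-2\gamma}\Big((J-1)^2(1-\gamma)+\gamma\sum_{j=2}^J\tau_j^{-1}
  -(J-1)\sum_{j=2}^J\tau_j^{-\gamma}\Big)\\
  &\quad+2\sum_{2\leq j<l\leq J}\frac1{\tau_j}
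  \Big(\frac{(\tau_j/\tau_l)^\gamma}{1-2\gamma}-1\Big).
\end{align*}
\end{theorem}

\begin{remark}
This contains Theorem 2.1 of Xiong and Peng (2023). Their conditions (C2), with $\gamma<1/2$,
and (C4) are (H1) and (H3). Their Lipschitz condition (C3), with the implicit $g(x)>0$, implies
(H2). We do not use their von Mises condition (C1), their moment of order $2+\delta$ for the
negative part of $Y$, or their restriction $nh_n^{p+2}\eps_n\to0$.
\end{remark}

The correction in \eqref{ghat} removes the mean of the limit and leaves its covariance unchanged.

\begin{corollary}\label{cor1}
In the setting of Theorem \ref{th1},
\[
  r_n\left(\frac{\hat e_n(\alpha_n|x)}{e_n}-1,\ \widetilde\gamma_n(x)-\gamma\right)^T
  \dto\N(0,\sigma^2\Lambda).
\]
\end{corollary}

For the tail moment, Xiong and Peng (2023) also assumed $r_nA(1/\bar F(e_n|x)|x)\to0$.
Lemma \ref{lem2} shows that this is automatic.

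\begin{theorem}\label{th2}
In the setting of Theorem \ref{th1}, for $0\leq k<1/\gamma$,
\[
  r_n\left(\frac{\widetilde{\RECTM}_{k,n}(\alpha_n|x)}{\RECTM_k(\alpha_n|x)}-1,\
  \frac{\hat e_n(\alpha_n|x)}{e_n}-1\right)^T\dto\N(0,\sigma^2V),
\]
where $V$ is symmetric, $V_{2,2}=\Lambda_{1,1}$, and
\[
  V_{1,1}=k^2\Lambda_{1,1}+\frac{2k^2\Lambda_{1,2}}{1-k\gamma}
  +\frac{k^2\Lambda_{2,2}}{(1-k\gamma)^2},\qquad
  V_{1,2}=k\Lambda_{1,1}+\frac{k\Lambda_{1,2}}{1-k\gamma}.
\]
\end{theorem}

The last result concerns extrapolation.

\begin{theorem}\label{th3}
In the setting of Theorem \ref{th1}, let $d_n\to\infty$ and $r_n/\log d_n\to\infty$.
If $\rho(x)=0$, suppose also that
\begin{equation}\label{extra}
  r_n\sup\{|A(u|x)|:\ 1/\eps_n\leq u\leq d_n/\eps_n\}\to0.
\end{equation}
Then, for $0\leq k<1/\gamma$,
\[
  \frac{r_n}{\log d_n}
  \left(\frac{\widetilde{\RECTM}^W_{k,n}(\beta_n|x)}{\RECTM_k(\beta_n|x)}-1\right)
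  \dto\N(0,k^2\sigma^2\Lambda_{2,2}).
\]
\end{theorem}

\begin{remark}
Condition \eqref{extra} follows from \eqref{rates} whenever $|A(\cdot|x)|$ is eventually
monotone. Theorem 2.3 of Xiong and Peng (2023) is stated for all $\rho(x)\leq0$ without it.
Section \ref{sec3} shows that, in this generality, the statement is false for $\rho(x)=0$.
\end{remark}

\section{An example}\label{sec3}
Let $X$ be uniform on $[0,1]$ and $x=1/2$. Let $Y\geq0$ be independent of $X$, with a
continuously differentiable survival function satisfying
\[
  \bar F(y)=y^{-3}\exp\Big(-\int_1^{\log y}f(u)\,du\Big)\quad(y\geq3),\qquad
  f(u)=u^{-2-\frac32\cos(\pi\log_2u)}.
\]
As $u\to\infty$ we have $f(u)\leq u^{-1/2}\to0$ and $(\log f)'(u)\to0$. Hence
$y\bar F'(y)/\bar F(y)\to-3$, and (H1) holds with $\gamma=1/3$, $\rho=0$ and
$A(1/\bar F(y))=-f(\log y)/9$. The functions $g$, $m^{(1)}$ and $m^{(2)}$ are constant near
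$x$, and $\omega_{h_n}=0$.

Let $u_n$ be the largest power of $4$ not exceeding $\sqrt{\log n}$. For large $n$, choose
\[
  1-\alpha_n=\bar F(\exp u_n),\qquad1-\beta_n=\bar F(\exp2u_n),\qquad h_n=\frac{u_n^4}{n\eps_n}.
\]
Then $h_n=n^{-1+o(1)}$, $r_n=u_n^2$, $nh_n^3\eps_n\to0$ and $r_n|A(1/\eps_n)|=u_n^{-3/2}/9\to0$.
By \eqref{prob} below and regular variation, $e_n\sim2^{-1/3}\exp u_n$ and
$e(\beta_n|x)\sim2^{-1/3}\exp2u_n$. In particular $\lambda=0$. Moreover,
\[
  \log d_n=3u_n+I_n,\qquad I_n=\int_{u_n}^{2u_n}f(u)\,du=o(u_n),
\]
so $d_n\to\infty$ and $r_n/\log d_n\to\infty$. In view of Lemma \ref{lem2}, every hypothesis of
Theorem 2.3 of Xiong and Peng (2023) holds.

On $[2^{3/4}u_n,2u_n]$ the cosine is at most $-1/\sqrt2$, so $f(u)\geq u^{-0.95}$ there and
$I_n\to\infty$. Take $0<k<3$. The first two terms on the right of \eqref{dec} below are
$o_\P(1)$, by Corollary \ref{cor1} and Theorem \ref{th2}. By \eqref{mom}, the third is
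$k(\frac13\log d_n-u_n)+o(1)=kI_n/3+o(1)$. Therefore
$\widetilde{\RECTM}^W_{k,n}(\beta_n|x)/\RECTM_k(\beta_n|x)\to\infty$ in probability, and the
extrapolated estimator is not even consistent.

\section{Proof}\label{sec4}
Write $a=1/\gamma>2$, $\bar F=\bar F(\cdot|x)$, $A=A(\cdot|x)$ and
$\Delta(t)=|A(1/\bar F(t))|$. We use two standard consequences of (H1), both found in
de Haan and Ferreira (2006).

First, $|A|$ is regularly varying with index $\rho(x)$ (Theorems 2.3.3 and 2.3.9 there). Thus
$A(uz)=O(|A(u)|)$ as $u\to\infty$, uniformly for $z$ in compact subsets of $(0,\infty)$. If
$\rho(x)<0$, this is also uniform for $z\geq1$, by Potter's bounds (Proposition B.1.9).

Second, for any $\eta>0$ and $z_0>0$ there are constants $C$ and $t_0$ such that
\begin{equation}\label{drees}
  \left|\frac{\bar F(tz)}{\bar F(t)}-z^{-a}\right|\leq C\Delta(t)\,z^{-a+\eta},
  \qquad t\geq t_0,\ z\geq z_0.
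\end{equation}
This is the inequality of Drees (1998) (Theorem B.2.18), applied to $\pm t^a\bar F(t)$.

The first lemma integrates \eqref{drees} and inserts the result in \eqref{foc}.

\begin{lemma}\label{lem1}
Let (H1) and (H2) hold. For $0\leq k<a$, as $t\to\infty$,
\begin{equation}\label{mom}
  \E[(Y/t)^k|Y>t,X=x]=\frac1{1-k\gamma}+O(\Delta(t)).
\end{equation}
As $s\to0$, the expectile $t=e(1-s|x)$ satisfies $t\to\infty$, $s=o(1/t)$ and
\begin{equation}\label{prob}
  \bar F(t)/s=(a-1)(1-m/t)+O(\Delta(t))+o(1/t).
\end{equation}
\end{lemma}

\noindent{\bf Proof. }
The left side of \eqref{mom} equals $1+k\int_1^\infty z^{k-1}\bar F(tz)/\bar F(t)\,dz$, so
\eqref{mom} follows from \eqref{drees} with $\eta<a-k$. Equation \eqref{foc} reads
\[
  (1-2s)\,\E[(Y-t)_+|X=x]=s(t-m).
\]
This forces $t\to\infty$ as $s\to0$, since the expectation is positive and decreasing in $t$.
By \eqref{mom} with $k=1$, the expectation is $t\bar F(t)\{1/(a-1)+O(\Delta(t))\}$. We obtain
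\eqref{prob} with $O(s)$ in place of $o(1/t)$, and this in turn gives
$s=O(\bar F(t))=o(1/t)$.
\qed

\medskip
The second lemma says that, throughout the kernel window, $Y/e_n$ has one and the same Pareto
tail up to a negligible error.

\begin{lemma}\label{lem2}
In the setting of Theorem \ref{th1}, both $\eps_n$ and $\Delta(e_n)$ are $o(1/r_n)$. For each
$\eta>0$, uniformly in $z\geq1-\delta$ and $x'\in B(x,h_n)$,
\begin{equation}\label{tail}
  \bar F(e_nz|x')=\eps_n(a-1)z^{-a}
  \Big\{1-\frac{\lambda m}{r_n}+o\Big(\frac1{r_n}\Big)z^\eta\Big\}.
\end{equation}
\end{lemma}

\noindent{\bf Proof. }
Lemma \ref{lem1} gives $\eps_n=o(1/e_n)$ and $\bar F(e_n)\sim(a-1)\eps_n$, whence
$\Delta(e_n)=O(|A(1/\eps_n)|)$. The first claim now follows from \eqref{rates}. Since
$1/e_n=(\lambda+o(1))/r_n$, relations \eqref{prob} and \eqref{drees} become
\[
  \bar F(e_n)=\eps_n(a-1)\Big\{1-\frac{\lambda m+o(1)}{r_n}\Big\},\qquad
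  \frac{\bar F(e_nz)}{\bar F(e_n)}=z^{-a}\{1+o(1/r_n)z^{\eta/2}\}.
\]
Put $\omega=\omega_{h_n}((1-\delta)e_n|x)$. As $e_n\leq1/\eps_n$ eventually, \eqref{rates} gives
$\omega\log e_n=o(1/r_n)$. By the definition of $\omega$,
\[
  \left|\frac{\bar F(e_nz|x')}{\bar F(e_nz)}-1\right|\leq(e_nz)^\omega-1
  \leq\omega\,(e_nz)^\omega\log(e_nz)=o(1/r_n)z^{\eta/2}.
\]
Multiplying the three estimates proves \eqref{tail}.
\qed

\medskip
The third lemma is the sign argument. With the convention $\log y=-\infty$ for $y\leq0$, define
\[
  W_{n,j}=r_n\log\frac{\hat e_n(1-\tau_j\eps_n|x)}{\tau_j^{-\gamma}e_n},\qquad1\leq j\leq J.
\]

\begin{lemma}\label{lem3}
In the setting of Theorem \ref{th1}, $W_n\dto\N(\nu,\sigma^2\Sigma)$, where
\[
  \nu_j=\lambda m\gamma(\tau_j^\gamma-1),\qquad
  \Sigma_{j,l}=\Sigma_{l,j}=\frac1{\tau_j}\Big(\frac{(\tau_j/\tau_l)^\gamma}{1-2\gamma}-1\Big)
  \quad(j\leq l).
\]
\end{lemma}

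\noindent{\bf Proof. }
By (H2), (H3) and a change of variables, $\E K_1^q\sim h_n^pg(x)\int K^q$ for $q\geq1$.
Since $nh_n^p\to\infty$, Chebyshev's inequality gives
\begin{equation}\label{lln}
  \frac1{nh_n^p}\sum_{i=1}^nK_i\pto g(x),\qquad\frac1{nh_n^p}\sum_{i=1}^nK_iY_i\pto g(x)m.
\end{equation}
So $\sum_iK_i>0$ with probability tending to one. On this event, by \eqref{ehat},
$\hat e_n(1-s|x)$ is the unique zero of the strictly decreasing function
$y\mapsto\sum_iK_i\varphi_s(Y_i-y)$.

Fix $w\in\R^J$ and put $Z_i=Y_i/e_n$ and $v_j=\tau_j^{-\gamma}\exp(w_j/r_n)$. On the same event,
\begin{equation}\label{sign}
  W_{n,j}\leq w_j\iff
  S_{n,j}:=\frac{\gamma}{g(x)\,r_n\tau_jv_j}\sum_{i=1}^nK_i\,\varphi_{\tau_j\eps_n}(Z_i-v_j)\leq0.
\end{equation}
It is enough to prove that $S_n\dto\N(\nu-w,\sigma^2\Sigma)$. Indeed, this limit has continuous
marginals, so \eqref{sign} then shows that the distribution function of $W_n$ converges to that
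of $\N(\nu,\sigma^2\Sigma)$ at the arbitrary point $w$.

Fix $q\in(2,a)$ and use \eqref{tail} with $\eta<a-q$. Take $n$ so large that
$1-\delta\leq v_1<\cdots<v_J$. Let $\E'$ denote expectation given $X_1=x'$. The estimates
for $\E'$ below are uniform in $x'\in B(x,h_n)$.

\smallskip
\emph{The mean.} Integrating \eqref{tail} over $(v_j,\infty)$ and using
$v_j^{-a}=\tau_j\exp(-aw_j/r_n)$, we get
\[
  \E'(Z_1-v_j)_+=\eps_nv_j^{1-a}\Big\{1-\frac{\lambda m+o(1)}{r_n}\Big\}
  =\eps_n\tau_jv_j\Big\{1-\frac{aw_j+\lambda m+o(1)}{r_n}\Big\}.
\]
Also $\E'Z_1=(\lambda m+o(1))/r_n$ by (H2), and $\eps_n=o(1/r_n)$. The second form of
$\varphi_s$ in \eqref{phi} thus gives
\[
  \frac{\E'\varphi_{\tau_j\eps_n}(Z_1-v_j)}{\eps_n\tau_jv_j}
  =\frac{-aw_j-\lambda m+\lambda m\tau_j^\gamma+o(1)}{r_n}
  =\frac{\nu_j-w_j+o(1)}{\gamma r_n}.
\]
As $n\eps_n\E K_1\sim g(x)r_n^2$, it follows that $\E S_n\to\nu-w$.

\smallskip
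\emph{The fluctuation.} Now use the first form of $\varphi_s$. Since $\E'Z_1^2$ is bounded, the
part of $S_{n,j}$ coming from the terms $\tau_j\eps_n|Z_i-v_j|$ has variance
$O(nh_n^p\eps_n^2/r_n^2)=O(\eps_n)$. Hence
\[
  S_{n,j}-\E S_{n,j}=\sum_{i=1}^n(\xi_{i,j}-\E\xi_{i,j})+o_\P(1),\qquad
  \xi_{i,j}=\frac{\gamma K_i(Z_i-v_j)_+}{g(x)\,r_n\tau_jv_j}.
\]
For $j\leq l$, \eqref{tail} yields
\begin{align*}
  \E'[(Z_1-v_j)_+(Z_1-v_l)_+]&=\int_{v_l}^\infty(2z-v_j-v_l)\bar F(e_nz|x')\,dz\\
  &=\eps_nv_l^{1-a}\Big\{\frac{v_l}{1-2\gamma}-v_j+o(1)\Big\}
  =\eps_n\tau_jv_j\tau_lv_l\{\Sigma_{j,l}+o(1)\},
\end{align*}
and likewise $\E'(Z_1-v_j)_+^q\leq q\int_{v_j}^\infty z^{q-1}\bar F(e_nz|x')\,dz=O(\eps_n)$.
Therefore
\[
  n\,\E[\xi_{1,j}\xi_{1,l}]\to\sigma^2\Sigma_{j,l},\qquad
  n\,\E\xi_{1,j}\,\E\xi_{1,l}=O(h_n^p\eps_n)\to0,\qquad
  n\,\E\xi_{1,j}^q=O(r_n^{2-q})\to0.
\]
The multivariate Lyapunov theorem gives $S_n-\E S_n\dto\N(0,\sigma^2\Sigma)$, as required.
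\qed

\medskip
\noindent{\bf Proof of Theorem \ref{th1}.}
By Lemma \ref{lem3} and \eqref{ghat}, with probability tending to one,
\[
  r_n\Big(\frac{\hat e_n(\alpha_n|x)}{e_n}-1\Big)=W_{n,1}+o_\P(1),\qquad
  r_n(\widehat\gamma_n(x)-\gamma)=\frac1{c_J}\sum_{j=2}^J(W_{n,j}-W_{n,1}).
\]
The pair is thus asymptotically normal. Its limiting mean is
$(0,c_J^{-1}\sum_j\nu_j)^T=(0,\lambda m\,b(\gamma))^T$. Its limiting covariance is
$\sigma^2\Lambda$, where $\Lambda_{1,1}=\Sigma_{1,1}$,
$c_J\Lambda_{1,2}=\sum_{j=2}^J(\Sigma_{1,j}-\Sigma_{1,1})$ and
\[
  c_J^2\Lambda_{2,2}=(J-1)^2\Sigma_{1,1}-2(J-1)\sum_{j=2}^J\Sigma_{1,j}
  +\sum_{j=2}^J\Sigma_{j,j}+2\sum_{2\leq j<l\leq J}\Sigma_{j,l}.
\]
Substituting $\Sigma_{1,j}=\tau_j^{-\gamma}/(1-2\gamma)-1$ and
$\Sigma_{j,j}=2\gamma\tau_j^{-1}/(1-2\gamma)$ gives the stated entries.
\qed

\medskip
\noindent{\bf Proof of Corollary \ref{cor1}.}
By Theorem \ref{th1} and \eqref{lln},
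\[
  r_n(\widehat\gamma_n(x)-\widetilde\gamma_n(x))
  =\frac{r_n}{\hat e_n(\alpha_n|x)}\,\hat m_n\,b(\widehat\gamma_n(x))\pto\lambda m\,b(\gamma),
\]
and Slutsky's lemma applies.
\qed

\medskip
\noindent{\bf Proof of Theorem \ref{th2}.}
Since $\Delta(e_n)=o(1/r_n)$, \eqref{rhat} and \eqref{mom} give
\[
  \frac{\widetilde{\RECTM}_{k,n}(\alpha_n|x)}{\RECTM_k(\alpha_n|x)}
  =\Big(\frac{\hat e_n(\alpha_n|x)}{e_n}\Big)^k\frac{1-k\gamma}{1-k\widetilde\gamma_n(x)}
  \,\{1+o(1/r_n)\}.
\]
Corollary \ref{cor1} and the delta method yield the result, with
\[
  V=D\Lambda D^T,\qquad D=\begin{pmatrix}k&k/(1-k\gamma)\\1&0\end{pmatrix}.
\]
This product has the stated entries.
\qed

\medskip
\noindent{\bf Proof of Theorem \ref{th3}.}
By \eqref{rhat},
\begin{align}
  \log\frac{\widetilde{\RECTM}^W_{k,n}(\beta_n|x)}{\RECTM_k(\beta_n|x)}
  &=k(\widetilde\gamma_n(x)-\gamma)\log d_n
  +\log\frac{\widetilde{\RECTM}_{k,n}(\alpha_n|x)}{\RECTM_k(\alpha_n|x)}\nonumber\\
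  &\quad+\log\frac{d_n^{k\gamma}\,\RECTM_k(\alpha_n|x)}{\RECTM_k(\beta_n|x)}.\label{dec}
\end{align}
After multiplication by $r_n/\log d_n$, the first term has the announced limit by
Corollary \ref{cor1}, and the second is $o_\P(1)$ by Theorem \ref{th2}. We show that the third
term is $o(r_n^{-1}\log d_n)$.

Condition \eqref{extra} also holds when $\rho(x)<0$, by \eqref{rates} and Potter's bounds. Let
$e_n'=e(\beta_n|x)\geq e_n$ and $\ell_n=\log(e_n'/e_n)$. By \eqref{prob}, $1/\bar F(e_n)$ and
$1/\bar F(e_n')$ are within constant factors of $1/\eps_n$ and $d_n/\eps_n$. So \eqref{extra}
gives $\Delta(t)=o(1/r_n)$ uniformly on $[e_n,e_n']$. Cut this interval into at most $1+\ell_n$
pieces $[t,tz]$ with $0\leq\log z\leq1$. Applying \eqref{drees} to each piece and adding the
logarithms, we find
\[
  \log\frac{\bar F(e_n)}{\bar F(e_n')}=a\ell_n+(1+\ell_n)\,o(1/r_n).
\]
By \eqref{prob} the left side is $\log d_n+O(1/r_n)$. Hence
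$\ell_n=\gamma\log d_n+o(r_n^{-1}\log d_n)$. By \eqref{mom}, the third term in \eqref{dec} is
$k(\gamma\log d_n-\ell_n)+o(1/r_n)$, which has the required order. Finally, since
$r_n^{-1}\log d_n\to0$, the logarithm on the left of \eqref{dec} may be replaced by the ratio
minus one.
\qed

\end{document}
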